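# Equilibria at the Edge of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods solve monotone games at dimension-free rates, whereas general smooth games require exponentially many queries. We locate the boundary between these regimes in terms of curvature. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the symmetrized Jacobian of the game, so that monotonicity means $\lambda_1\ge0$. We prove that $\lambda_1+\lambda_2\ge0$ suffices. Regularized projected gradient descent finds a first-order $\varepsilon$-equilibrium in $O(\varepsilon^{-5})$ steps in any dimension, and the unregularized method needs $O(\varepsilon^{-2})$ steps if the inequality holds with a margin. This class contains nonconvex–nonconcave problems with no weak Minty solution. Conversely, for every $\delta>0$, any randomized algorithm needs $e^{\Omega(d)}$ queries at constant accuracy under the condition $\lambda_1+\delta\lambda_2+\delta\lambda_3\ge1$. Hence a condition $\sum_i a_i\lambda_i\ge0$ with nonincreasing weights is tractable *if and only if* $a_3=0$. In dynamical terms, the threshold is Lyapunov dimension two.

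## 1 Introduction

Identifying the multi-agent learning problems that first-order methods can solve is a basic open problem in machine learning theory. Monotone games, which include convex–concave min–max problems, admit rates independent of the dimension (Korpelevich, 1976; Nemirovski, 2004). Without monotonicity, standard methods can be trapped by cycles (Hsieh et al., 2021), and even a first-order equilibrium can take exponentially many queries to find (Hirsch et al., 1989; Rubinstein, 2016; Daskalakis et al., 2021). The gap has prompted a search for tractable non-monotone classes (Diakonikolas et al., 2021). We ask:

*How much negative curvature can a game have before its equilibria become hard to find?*

The obvious relaxation bounds the worst direction, requiring $\lambda_1\ge-\rho$. This does not give a polynomial algorithm, since every smooth game satisfies it after rescaling. A more successful line of work assumes a distinguished *weak Minty* solution. That assumption fails as soon as the game has two nondegenerate interior equilibria.

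We instead let positive curvature in some directions compensate for negative curvature in others. We formalize the question through weighted sums of eigenvalues and settle it for every nonincreasing choice of weights.

**Contributions.**

- **Dimension-Free Convergence.** If the two smallest eigenvalues have a nonnegative sum, equilibria can be found in $\mathrm{poly}(1/\varepsilon)$ projected gradient steps on any compact convex domain.
- **Exponential Lower Bound.** Giving any positive weight to the third eigenvalue makes the problem exponentially hard, even at constant accuracy and with access to all derivatives.
- **Consequences for Min–Max Optimization.** We obtain global rates for gradient descent–ascent on a new nonconvex–nonconcave class. We also find the exact step-size ratio needed when a scalar nonconvex player faces a strongly concave one.

## 2 Related Work

**Beyond monotonicity.** Polynomial rates are known under weak Minty and related conditions (Diakonikolas et al., 2021; Pethick et al., 2022; Alacaoglu et al., 2024), and when the interaction between players dominates their nonconvexity (Grimmer et al., 2023). For nonconvex–strongly-concave problems with condition number $\kappa$, Lin et al. (2020) prove global convergence with a step-size ratio of order $\kappa^2$. Li et al. (2022) show that order $\kappa$ suffices locally. Our condition is incomparable with these assumptions. It allows several isolated equilibria and lets both players be nonconvex.

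**Volume contraction.** Conditions on sums of eigenvalues come from the dimension theory of attractors (Douady and Oesterlé, 1980) and are now studied as $k$-contraction (Wu et al., 2022). The work closest to our upper bound is that of Smith (1986) and Li and Muldowney (1993, 1995). They exclude periodic orbits of area-contracting flows by shrinking a spanning surface, and deduce convergence using the closing lemma. Their conclusions are asymptotic and concern smooth unconstrained flows. We keep the spanning surface and replace the closing lemma by a circulation estimate. This yields a rate, and it accommodates discrete steps and projections.

**Lower bounds.** Hiding a long path in a vector field is due to Hirsch et al. (1989), and Rubinstein (2016) achieved constant accuracy in the Euclidean norm. Their results impose no condition on the spectrum. We use the hidden-path idea together with the standard technique of revealing random, nearly orthogonal vectors in sequence (e.g., Woodworth and Srebro, 2016). To control the spectrum, we confine the path with a barrier in the spirit of $p$-convex geometry (Sha, 1986; Harvey and Lawson, 2013).

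## 3 Preliminaries

**Equilibrium setup.** Let $X\subset\mathbb R^d$, $d\ge2$, be compact and convex, with diameter $D$, projection $\Pi$ and normal cone $\mathcal N_X$. Let $F$ be a $C^1$ vector field on a neighborhood of $X$, and let $L$ satisfy
$$\|DF(x)\|\le L,\qquad |F(x)|\le LD\qquad(x\in X).\tag{1}$$
In a game, $F$ lists the gradient of each player's loss in that player's own variables. A point $x\in X$ is an *$\varepsilon$-equilibrium* if
$$\mathrm{res}(x):=\operatorname{dist}\bigl(0,F(x)+\mathcal N_X(x)\bigr)\le\varepsilon .$$
An algorithm knows $X$ and queries $F$ at points of $X$.

**Curvature conditions.** For a square matrix $J$, let $\lambda_1(J)\le\lambda_2(J)\le\cdots$ be the eigenvalues of $(J+J^\top)/2$.

**Definition 3.1 (Weighted monotonicity).** Fix weights $1=a_1\ge a_2\ge\cdots\ge0$. The operator $F$ is *$a$-monotone* if $\sum_i a_i\lambda_i(DF(x))\ge0$ for all $x\in X$. It is *2-monotone* if this holds for $a=(1,1,0,\dots)$.

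The weights $(1,0,\dots)$ give ordinary monotonicity. Since the weights are nonincreasing, each class is closed under sums and contains all monotone operators.

**Example 3.2 (Min–max problems).** For $\min_x\max_y\varphi(x,y)$ we have $F=(\nabla_x\varphi,-\nabla_y\varphi)$. The symmetrized Jacobian is $\operatorname{diag}(\nabla^2_{xx}\varphi,-\nabla^2_{yy}\varphi)$, so Definition 3.1 does not restrict the interaction $\nabla^2_{xy}\varphi$. A 2-monotone problem may have one direction of wrong curvature at each point. That direction may rotate, and may pass from one player to the other.

**Lyapunov dimension.** For $s=k+\theta$ with $\theta\in[0,1)$, take $k$ weights equal to one, followed by $\theta$. With a positive margin, the resulting condition makes the flow $\dot x=-F(x)$ contract $s$-dimensional volumes. Its compact invariant sets then have Lyapunov and Hausdorff dimension at most $s$ (Douady and Oesterlé, 1980). We use this fact only to interpret our results.

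## 4 Theoretical Results

**Convergence.** We study projected gradient descent,
$$x_{k+1}=\Pi\bigl(x_k-\eta F(x_k)\bigr).\tag{2}$$
For min–max problems this is simultaneous gradient descent–ascent.

**Theorem 4.1 (Convergence via area contraction).** Suppose that $\lambda_1(DF)+\lambda_2(DF)\ge2\mu>0$ on $X$, and let $0<\eta\le\mu^2/(1000L^3)$. From every $x_0\in X$, the iterates (2) satisfy
$$\sum_{k\ge1}\mathrm{res}(x_k)^2\le\frac{21L^2D^2}{\mu\eta}.$$
In particular $\mathrm{res}(x_k)\to0$. With the largest permitted step size, an $\varepsilon$-equilibrium occurs within $O\bigl((L/\mu)^3(LD/\varepsilon)^2\bigr)$ iterations.

*Proof sketch.* Close the trajectory with one chord. The circulation of $-F$ around the resulting polygon is roughly the sum of squared steps divided by $\eta$. By Stokes' theorem, it is at most $2L$ times the area of a spanning surface. One iteration nearly maps the polygon to itself, yet shrinks all areas by $1-\eta\mu$. This bounds the circulation however long the trajectory is. See App. B.1. ∎

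**Corollary 4.2 (No margin).** If $F$ is 2-monotone and $\varepsilon\le LD$, an $\varepsilon$-equilibrium can be found with $O\bigl((LD/\varepsilon)^5\bigr)$ queries and projections.

*Proof.* Apply Theorem 4.1 to $F(x)+\mu(x-x_0)$ with $\mu=\varepsilon/(2D)$ and accuracy $\varepsilon/2$. This operator satisfies (1) with $L+\mu$, and its residual differs from that of $F$ by at most $\varepsilon/2$. Inequality (5) below gives a computable stopping test. ∎

**Hardness.** One might expect the cost to grow gradually with the dimension of the attractor. Instead, it becomes exponential in the ambient dimension immediately above two.

**Theorem 4.3 (Exponential lower bound).** For every $\delta\in(0,1)$ there are $L,\varepsilon>0$, depending only on $\delta$, with the following property. Let $U\subset\mathbb R^d$ be a compact convex set containing the unit ball, and let $X=U\times[-1,5]$. For large $d$, there is a distribution on operators satisfying (1) and
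$$\lambda_1(DF)+\delta\lambda_2(DF)+\delta\lambda_3(DF)\ge1\quad\text{on }X$$
such that every randomized algorithm making at most $e^{d/60000}$ queries finds an $\varepsilon$-equilibrium with probability $o(1)$. This holds even if each query reveals the germ of $F$ at the queried point.

When $U$ is the unit ball, $X$ has diameter below $7$. When $U$ is a cube, $F$ is the operator of a game among $d+1$ scalar players, with losses $\int_0^{x_i}F_i(s,x_{-i})\,ds$.

*Proof sketch.* We hide an exponentially long closed curve and erect a two-dimensional sheet over it. The field on the sheet vanishes only near the far side of the curve. Strong attraction to the sheet makes $\lambda_3$ large nearby. Cutting off that attraction creates negative curvature, which we dominate with a barrier whose concavity is small relative to its third eigenvalue. See App. B.2. ∎

**Theorem 4.4 (Dichotomy).** Fix weights $1=a_1\ge a_2\ge\cdots\ge0$.

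1. If $a_3=0$, an $\varepsilon$-equilibrium of any $a$-monotone operator can be found with $O\bigl(1+(LD/\varepsilon)^5\bigr)$ queries, in every dimension.
2. If $a_3>0$, there are constants $L,D,\varepsilon$ for which $e^{\Omega(d)}$ queries are necessary.

*Proof.* If $\lambda_1+a_2\lambda_2\ge0$, then $\lambda_2\ge0$ and hence $\lambda_1+\lambda_2\ge0$, so Corollary 4.2 applies. If $a_3>0$, use Theorem 4.3 with $\delta=a_3/4$. Its operators have $\lambda_3>0$ and $\lambda_2\ge\lambda_1\ge1-2\delta\lambda_3$. Therefore $\sum_i a_i\lambda_i\ge1+(a_3-4\delta)\lambda_3=1$. ∎

## 5 Applications

**Nonconvex–nonconcave problems.** On $[-4,4]^2$, let
$$\varphi(x,y)=\tfrac12(x^2-y^2)+2\cos x\cos y .$$
The two eigenvalues are $1\pm2\cos x\cos y$. Thus $\varphi$ is neither convex in $x$ nor concave in $y$, yet Theorem 4.1 applies with $\mu=1$. It still applies after adding a 3-strongly convex–concave function of further variables, together with arbitrary bilinear couplings between the players.

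This problem has no weak Minty solution, meaning no $z^*$ and $\rho$ with $\langle F(z),z-z^*\rangle\ge-\rho|F(z)|^2$ for all $z$. Indeed, $F$ has nondegenerate zeros at $(x,0)$ for the three roots of $x=2\sin x$. Choose such a zero $z'\ne z^*$. For small $\theta>0$, the inverse function theorem gives $z$ near $z'$ with $F(z)=-\theta(z'-z^*)$. The left side is then negative of order $\theta$, while the right side is $O(\theta^2)$.

**Two time scales.** Let $x$ be scalar and $y$ of any dimension, each in a compact convex set. Suppose that $\varphi_{xx}\ge-\rho$ and $\nabla_{yy}^2\varphi\preceq-\mu I$, with $\rho,\mu>0$. Run descent–ascent with steps $\eta$ and $R\eta$. The substitution $y=\sqrt R\,\tilde y$ turns this into (2), with $\lambda_1+\lambda_2\ge R\mu-\rho$. So every ratio $R>\rho/\mu$ gives global convergence of the residual for small $\eta$.

This threshold is exact. Take $\varphi=-\rho x^2/2+\sigma xy-\mu y^2/2$ on $[-1,1]^2$ with $\sigma>\max(\rho,\mu)$. The origin is the only equilibrium. For $R\le\rho/\mu$, the Jacobian of the rescaled operator has nonpositive trace and positive determinant, so the origin repels for every $\eta>0$.

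**Fixed points of expansive maps.** Let $f:X\to X$ be $C^1$, and suppose that the two largest singular values of $Df$ sum to at most $2$. Then $F(x)=x-f(x)$ is 2-monotone. Moreover $\mathrm{res}(x)=|x-f(x)|$, because $F(x)$ has nonnegative inner product with every outer normal. Corollary 4.2 therefore computes approximate fixed points for such maps, whose Lipschitz constant may be as large as $2$.

## 6 Conclusion

Among ordered weighted curvature conditions, $\lambda_1+\lambda_2\ge0$ is the weakest that makes equilibrium computation tractable. Up to this boundary, gradient steps suffice in any dimension. Beyond it, no algorithm avoids exponential cost, although the attractor has dimension barely above two.

**Limitations & future work.** We do not claim that the exponent $5$ is optimal. Our equilibria are first-order ones, and need not be Nash equilibria of a nonconvex game. The lower bound concerns many-player games. Whether it extends to two-player zero-sum problems remains open.

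# Appendix

- **Appendix A** collects facts about surfaces and eigenvalues.
- **Appendix B** proves Theorems 4.1 and 4.3.

## A Theoretical Background

### A.1 Surfaces

A *surface* is a Lipschitz map $h:[0,1]^2\to X$. Its area is $\mathrm{Area}(h)=\int|\partial_1h\wedge\partial_2h|$, and $\partial h$ denotes its oriented boundary. Stokes' theorem, which extends to Lipschitz maps by mollification, gives
$$\Bigl|\int_{\partial h}F\cdot dx\Bigr|=\Bigl|\int\langle(DF-DF^\top)\partial_1h,\partial_2h\rangle\Bigr|\le2L\,\mathrm{Area}(h).\tag{3}$$

**Lemma A.1 (Area between a path and its chord).** Let $p:[0,1]\to X$ be $\ell$-Lipschitz, and let $v=p(1)-p(0)$. The path and its chord bound a surface of area at most $\frac\ell2\sqrt{\ell^2-|v|^2}$.

*Proof.* Let $e(t)=p(t)-p(0)-tv$. Then $\int|e'|^2=\int|p'|^2-|v|^2\le\ell^2-|v|^2$. Since $e$ vanishes at both ends, $|e(t)|\le\frac12\int|e'|\le\frac12\sqrt{\ell^2-|v|^2}$. The surface $h(t,\theta)=p(0)+tv+\theta e(t)$ lies in $X$ by convexity. It has $|\partial_th|\le\ell$ and $|\partial_\theta h|=|e(t)|$. ∎

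### A.2 Weighted eigenvalue sums

Fix $\delta\in(0,1)$ and write
$$m(J)=\lambda_1+\delta\lambda_2+\delta\lambda_3=(1-\delta)\lambda_1+\delta(\lambda_1+\lambda_2+\lambda_3).$$
By Ky Fan's principle, $\lambda_1+\dots+\lambda_k$ is the minimum of $\sum_{i\le k}\langle e_i,Je_i\rangle$ over orthonormal $k$-tuples. Hence $m$ is superadditive, positively homogeneous and monotone in the semidefinite order. Also $m(J)\ge-3\|J\|$.

**Lemma A.2 (Penalizing one direction).** Let $H$ be symmetric, of size at least four, with $\|H\|\le h$. Let $|n|\ge1$, and let $H'$ be the restriction of the quadratic form $H$ to $n^\perp$. For $\sigma>0$ and $p=2h+h^2/\sigma$,
$$m(H+p\,nn^\top)\ge m(H')-3\sigma.$$

*Proof.* Write $\xi=\xi'+s\,n/|n|$ with $\xi'\perp n$. Since $2h|s||\xi'|\le\sigma|\xi'|^2+h^2s^2/\sigma$,
$$\xi^\top(H+p\,nn^\top)\xi\ge\xi'^\top H\xi'-\sigma|\xi'|^2+hs^2.$$
Every eigenvalue of $H'$ is at most $h$. So the three smallest eigenvalues of the form on the right are those of $H'-\sigma I$. ∎

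## B Omitted Proofs

### B.1 Proof of Theorem 4.1

Put $T(x)=\Pi(x-\eta F(x))$, $\kappa=L/\mu\ge1$ and $q=1-\eta\mu$. Thus $\eta L\le10^{-3}\kappa^{-2}$. The map $T:X\to X$ is $(1+\eta L)$-Lipschitz and moves each point by at most $\eta LD$.

**Step 1: Area contraction.** Let $J=DF(x)$ and $A=I-\eta J$. For orthonormal $e,e'$, Ky Fan's principle gives
$$|Ae\wedge Ae'|\le\frac{|Ae|^2+|Ae'|^2}2\le1-\eta(\lambda_1+\lambda_2)+\eta^2L^2\le q.$$
Projection does not increase area either. Indeed, where a Lipschitz map $g$ and $\Pi\circ g$ are both differentiable, we have $|D(\Pi\circ g)\xi|\le|Dg\,\xi|$ for all $\xi$, so their Gram determinants are ordered. Hence $\mathrm{Area}(T\circ h)\le q\,\mathrm{Area}(h)$ for every surface $h$.

**Step 2: A contracted seminorm.** For a finite signed sum $Z$ of Lipschitz paths in $X$, define
$$\|Z\|=\sup_{j\ge0}\,q^{-j}\Bigl|\int_{T^jZ}F\cdot dx\Bigr|\in[0,\infty].$$
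We identify a reversed path with its negative. This quantity is subadditive, and
$$\Bigl|\int_ZF\cdot dx\Bigr|\le\|Z\|,\qquad\|TZ\|\le q\|Z\|,\qquad\|\partial h\|\le2L\,\mathrm{Area}(h).$$
The last inequality follows from (3) and Step 1.

Fix $n\ge1$, write $[x,x']$ for an oriented segment, and set
$$s_k=|x_{k+1}-x_k|,\qquad Q=\sum_{k<n}s_k^2,\qquad Z=\sum_{k<n}[x_k,x_{k+1}]+[x_n,x_0].$$
The polygon $Z$ bounds finitely many triangles, so $\|Z\|<\infty$.

**Step 3: The polygon is almost invariant.** We have
$$Z-TZ=\sum_{k<n}\bigl([x_{k+1},x_{k+2}]-T[x_k,x_{k+1}]\bigr)+\bigl([x_n,x_0]+[x_0,x_1]-T[x_n,x_0]-[x_n,x_{n+1}]\bigr).$$
The last bracket bounds the surface swept out by the segments $[x,Tx]$ for $x\in[x_n,x_0]$. Its area is at most $\eta LD\cdot(1+\eta L)D\le2\eta LD^2$.

The $k$-th summand is a chord of length $s_{k+1}$ minus a $(1+\eta L)s_k$-Lipschitz path with the same endpoints. By Lemma A.1 and Cauchy–Schwarz, these summands bound surfaces of total area at most
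$$\sqrt Q\,\Bigl(\sum_{k<n}\bigl((1+\eta L)^2s_k^2-s_{k+1}^2\bigr)\Bigr)^{1/2}\le\sqrt Q\,(3\eta LQ+s_0^2)^{1/2}\le\sqrt{3\eta L}\,Q+s_0\sqrt Q.$$
Since $\|Z\|\le q\|Z\|+\|Z-TZ\|$ and $1-q=\eta\mu$, we obtain
$$\eta\|Z\|\le2\kappa\bigl(\sqrt{3\eta L}\,Q+s_0\sqrt Q+2\eta LD^2\bigr).\tag{4}$$

**Step 4: Circulation.** The projection inequality gives $\langle F(x_k),x_{k+1}-x_k\rangle\le-s_k^2/\eta$. Hence
$$-\int_{[x_k,x_{k+1}]}F\cdot dx\ge\frac{s_k^2}\eta-\frac{Ls_k^2}2\ge\frac{s_k^2}{2\eta}.$$
The closing chord contributes at most $LD^2$ in absolute value. Therefore $Q/2\le\eta\|Z\|+\eta LD^2$.

**Step 5: Conclusion.** By the choice of $\eta$, and since $s_0\le\eta LD$,
$$2\kappa\sqrt{3\eta L}\le\tfrac18,\qquad2\kappa s_0\sqrt Q\le\tfrac Q8+8\kappa^2s_0^2\le\tfrac Q8+0.008\,\eta LD^2.$$
Combining these with (4) and Step 4 gives $Q\le20.04\,\kappa\eta LD^2$ for every $n$. Finally, $(x_k-x_{k+1})/\eta-F(x_k)\in\mathcal N_X(x_{k+1})$, so
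$$\mathrm{res}(x_{k+1})\le(1+\eta L)\,s_k/\eta.\tag{5}$$
Squaring and summing proves the theorem. ∎

### B.2 Proof of Theorem 4.3

Points are written $(u,y)\in\mathbb R^d\times[-1,5]$. The letters $C,c$ denote positive absolute constants. All other constants, except $M$, depend at most on $\delta$. We construct $F$ with $m(DF)\ge1/4$, and multiplying by four then gives the theorem.

**Step 1: A hidden curve.** Let $M=\lfloor e^{d/50000}\rfloor$. Take unit vectors $v_j\in\mathbb R^d$, indexed by $\mathbb Z/2M\mathbb Z$, with
$$|\langle v_i,v_j\rangle|\le1/100\qquad(i\ne j).\tag{6}$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(-2,2)$ and is at least $1/2$ on $[-1/2,1/2]$. Require $\psi'>0$ on $(-2,0)$ and $\psi'<0$ on $(0,2)$. Define the closed curve
$$\gamma(t)=\frac1{16}\sum_{j\in\mathbb Z}\bigl(\psi(t-j)-\psi(-j)\bigr)v_j,\qquad t\in\mathbb R/2M\mathbb Z,$$
with unit tangent $\tau(t)$. Distances between parameters are taken on this circle. We have $\gamma(0)=0$, $|\gamma|\le1/2$, and
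$$|\gamma'|,|\gamma''|\le C,\qquad|\gamma(t)-\gamma(t')|\ge c\min(|t-t'|,1).$$
To check the last bound, note that $t\mapsto(\psi(t-j))_j\in\ell^2(\mathbb Z)$ is an injective immersion. It commutes with integer shifts, and its values have disjoint supports when $|t-t'|\ge4$. By compactness it satisfies the bound. By (6), a combination of at most eight $v_j$ has norm comparable to that of its coefficients.

Let $r(u)$ be the distance from $u$ to the curve, and choose a small absolute constant $r_0\le1/200$. If $r(u)<2r_0$, the minimizers of $|u-\gamma(t)|^2$ lie in an interval of length $O(r_0)$, on which this function is strongly convex. So the minimizer $t(u)$ is unique and smooth, with $|\nabla t|\le C$. Put $z=u-\gamma(t(u))$ and $\nu=z/r=\nabla r$. Differentiating $\langle z,\tau\rangle=0$ gives
$$Dz=I-\tau\tau^\top+kr\,\tau\tau^\top,\qquad\nabla^2r=\frac{I-\tau\tau^\top-\nu\nu^\top}r+k\,\tau\tau^\top,\qquad|k|\le C.\tag{7}$$
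For $r_0$ small enough, we also have
$$|\gamma(t)|\le2r_0\ \Longrightarrow\ |t|<1\ \text{ and }\ |\langle\gamma(t),\tau(t)\rangle|\ge|\gamma(t)|/2.\tag{8}$$
Finally, suppose that $r(u)\le r_0$, that $j$ is an integer nearest to $t(u)$, and that $|j|\ge2$. Then
$$\langle u,v_j\rangle\ge\tfrac1{16}\bigl(\tfrac12-\tfrac7{100}\bigr)-r_0\ge\tfrac1{50}.\tag{9}$$

**Step 2: The field on the sheet.** Let $\beta:\mathbb R^d\to[0,1]$ be a smooth radial bump with $|\nabla\beta|\le C$. It equals $1$ for $|u|\le r_0/2$ and $0$ for $|u|\ge r_0$. Set $B=1+18\sup|\nabla\beta|^2$ and
$$F_0(u,y)=\bigl(Bu,\ y-6\beta(u)\bigr).$$
Then $\lambda_1(DF_0)\ge1/2$. Record the components of $F_0$ along the sheet as the complex number
$$\Phi_0(t,y)=B\langle\gamma(t),\tau(t)\rangle+i\bigl(y-6\beta(\gamma(t))\bigr),\qquad3\le y\le5.$$
Its imaginary part is at least $3$ when $|\gamma|\ge r_0$, and at most $-1$ when $|\gamma|\le r_0/2$. In between, its real part has modulus at least $r_0/4$ by (8). Thus $c\le|\Phi_0|\le C$.

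Choose the continuous logarithm of $\Phi_0$ on $(-M,M)\times[3,5]$ that is principal for $t\ge1$. Its first derivatives are bounded by $C$. The logarithm itself is also bounded by $C$, because $\Phi_0$ stays in the upper half-plane for $|t|\ge1$.

Take smooth cutoffs $\zeta,\omega$ with values in $[0,1]$ and derivatives bounded by $C$. Let $\zeta(y)=0$ for $y\le4$ and $\zeta(5)=1$. Let $\omega(t)=1$ for $|t|\le M-1$ and $\omega=0$ near $t=\pm M$. Define
$$\Phi=(1-\omega)\Phi_0+\omega\exp\bigl((1-\zeta)\log\Phi_0+\zeta\,i\pi/2\bigr).$$
This function is smooth around the whole closed curve, has $C^1$ norm at most $C$, and equals $\Phi_0$ for $y\le4$. For an absolute constant $c_0>0$,
$$|\Phi(t,y)|\ge c_0\ \text{ if }|t|\le M-1,\qquad\operatorname{Im}\Phi(t,5)\ge1\ \text{ for all }t.\tag{10}$$

**Step 3: The field near the sheet.** Let $P(u,y)=\bigl(\operatorname{Re}(\Phi-\Phi_0)\,\tau,\ \operatorname{Im}(\Phi-\Phi_0)\bigr)$, evaluated at $(t(u),y)$, with $P=0$ for $y\le4$. Let $\chi(y)$ increase smoothly from $0$ on $y\le3$ to $1$ on $y\ge4$. For $\Lambda\ge1$, put
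$$F_1=F_0+\beta(z)\bigl[(\Lambda\chi(y)z,\,0)+P\bigr],$$
with $F_1=F_0$ where $r\ge r_0$. Everywhere $\|DF_1\|\le C\Lambda$, and the last coordinate of $F_1$ is bounded by $C$.

For $r\le r_0/2$, equation (7) shows that the Jacobian of $(\Lambda\chi z,0)$ is $\Lambda\chi$ times an orthogonal projection of corank two, up to an error $O(\Lambda r)$. Also $\|DP\|\le C\chi$. Superadditivity gives
$$m(DF_1)\ge\tfrac12+(\delta\Lambda-C)\chi-C\Lambda r.$$
Fix $\Lambda\ge C/\delta$, and then a small $\bar r\le r_0/2$, so that
$$m(DF_1)\ge\tfrac14\qquad\text{if }y\le3\text{ or }r\le\bar r.\tag{11}$$

**Step 4: The barrier profile.** We next build a barrier that dominates wherever (11) does not apply. Choose $\rho\le r_0/2$ with $3\rho|k|\le\delta/4$, where $k$ is as in (7). Let $K\ge5/\sqrt\delta$.

We claim that for every sufficiently small $r_1\le\bar r$, there are $r_2\in(0,r_1)$ and a $C^1$ function $g\ge0$, linear near $0$ with $g(0)=0$ and vanishing on $[\rho,\infty)$, with the following properties. Writing $w(r)=-\int_r^\infty g$ and $(g')_-=\max(-g',0)$,
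$$w(r_1)>-1,\qquad w(r_2)=-5,\qquad g\ge K\ \text{on }[r_2,r_1],\tag{12}$$
$$3(g')_-\min\Bigl(1,\frac2{g^2}\Bigr)\le\frac{\delta g}{4r}+\frac1{10}\mathbf 1\{g\le1\}.\tag{13}$$

Let $\alpha=\delta/24$. Take a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,\rho/2]$ and $0$ on $[\rho,\infty)$. For $r\ge r_2$, set
$$g(r)=\theta\,\vartheta(r)\bigl(r^{-\alpha}+\theta'/r\bigr).$$
Choose the parameters in the following order.

1. Take $\theta\le1$ so small that $g\le1$ and $|g'|\le1/30$ on $[\rho/2,\rho]$, for all $\theta'\le1$. Then (13) holds there.
2. Take any $r_1<\rho/2$ small enough that $\theta r_1^{-\alpha}\ge K$.
3. Take $\theta'\in(0,1]$ with $\theta'r_1^{\alpha-1}\le\alpha$ and $\theta'\log(\rho/r_1)\le1/2$. Then $w(r_1)>-1$. On $[r_1,\rho/2]$ we have $-rg'/g\le2\alpha=\delta/12$, which gives (13).
4. Since $\int_0dr/r$ diverges, there is $r_2<r_1$ with $w(r_2)=-5$. On $[r_2,r_1]$ we have $-rg'/g\le1$ and $2/g^2\le\delta/12$, which gives (13).
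5. Continue $g$ to $[0,r_2]$ in a $C^1$ manner. Make it linear near $0$ and nondecreasing up to some $r_3<r_2$. On $[r_3,r_2]$, make it nonincreasing with $|g'|\le|g'(r_2)|$. The two bounds in item 4 persist on $[r_3,r_2]$, and $(g')_-=0$ below $r_3$.

This proves the claim. We will fix $K$ large and then $r_1$ small in Step 7, by requirements that involve only absolute constants.

**Step 5: Curvature of the barrier.** Define the $C^2$ function
$$W(u,y)=y+\tfrac12|u|^2+w(r(u))-1.$$
We show that there are $p,c_1>0$ with
$$m\bigl(\nabla^2W+p\,\nabla W\nabla W^\top\bigr)\ge c_1\qquad\text{whenever }|u|\le1.\tag{14}$$
By continuity we may assume $r>0$. For $r\ge\rho$, omit all terms containing $g$ below.

We have $\nabla W=(u+g\nu,1)$. A unit vector $(v,s)\perp\nabla W$ satisfies $s=-\langle u+g\nu,v\rangle$. Consequently,
$$|v|^2\ge\frac1{1+(1+g)^2},\qquad\langle\nu,v\rangle^2\le\min\Bigl(1,\frac2{g^2}\Bigr).$$
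The second bound uses $g|\langle\nu,v\rangle|\le|s|+|v|\le\sqrt2$. By (7), the Hessian form of $W$ at $(v,s)$ equals
$$\Bigl[|v|^2+\frac gr\bigl(|v|^2-\langle\tau,v\rangle^2-\langle\nu,v\rangle^2\bigr)\Bigr]+\Bigl[g'\langle\nu,v\rangle^2+gk\langle\tau,v\rangle^2\Bigr].$$

Consider the first bracket as a form on $\nabla W^\perp$. Its smallest eigenvalue is at least $1/(1+(1+g)^2)$. On the codimension-two subspace $v\perp\tau,\nu$, we have $|s|\le|v|$, so the form is at least $g/(2r)$ on unit vectors. By Courant–Fischer, its third eigenvalue is at least $g/(2r)$.

The second bracket is at least $-(g')_-\min(1,2/g^2)-g|k|$. The restriction $H'$ of $\nabla^2W$ to $\nabla W^\perp$ therefore satisfies
$$m(H')\ge\frac1{1+(1+g)^2}+\frac{\delta g}{2r}-3(g')_-\min\Bigl(1,\frac2{g^2}\Bigr)-3g|k|\ge\frac1{1+(1+g)^2}-\frac1{10}\mathbf 1\{g\le1\}.$$
Here we used (13) and the choice of $\rho$. Since $g$ is bounded, the right side is bounded below by a positive constant. Moreover $|\nabla W|\ge1$, and $\|\nabla^2W\|$ is bounded independently of $d$. Lemma A.2 now gives (14).

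**Step 6: The operator.** Let $b(s)=A\max(s,0)^2e^{ps}$ for $s\le5$. Continue $b$ as a nondecreasing $C^1$ function that is constant for $s\ge6$. Define
$$F=F_1+b(W)\nabla W.$$
By (12), for $|u|\le1$,
$$W\le1\text{ and }y\ge3\ \Longrightarrow\ r<r_1,\qquad\qquad W>0\ \Longrightarrow\ r>r_2.\tag{15}$$

For $|u|\le1$ we have $W<5$, so $b'(W)\ge p\,b(W)$. By (14),
$$m(DF)\ge m(DF_1)+c_1b(W).$$
If $W\le1$, this is at least $1/4$ by (11) and (15). If $W\ge1$, it is at least $c_1A-C\Lambda\ge1/4$ for large $A$. For $|u|>1$, we have $F_1=F_0$ and $\nabla^2W\succeq0$, so $m(DF)\ge1/2$.

The norm $\|DF\|$ is bounded independently of $d$, because $b$ is bounded and $b'(W)=0$ for $|u|>4$. Since $|F(0,0)|=6$, condition (1) holds with some $L=L(\delta)$.

**Step 7: Location of the equilibria.** We show that for a small constant $\varepsilon$, every $\varepsilon$-equilibrium satisfies
$$r(u)\le r_0\quad\text{and}\quad|t(u)|>M-1.\tag{16}$$
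Abbreviate $b=b(W)$. The components of $F$ are
$$F_u=(B+b)u+bg\nu+\beta(z)(\Lambda\chi z+P_u),\qquad F_y=y-6\beta(u)+b+\beta(z)P_y.$$
Increase $A$ so that $W\ge1$ implies $F_y\ge1$.

We first exclude the boundary.

- If $|u|\ge1$, then $F_u=(B+b)u$ has nonnegative inner product with every outer normal of $U$. So $\mathrm{res}\ge1$.
- If $|u|<1$ and $y=-1$, then $b=0$ and $F_y\le-1$. So $\mathrm{res}\ge1$.
- If $|u|<1$ and $y=5$, then either $W\ge1$ or $r<r_1$. In the latter case (10) gives $F_y\ge1-Cr_1$. In both cases $\mathrm{res}\ge1/2$.

An $\varepsilon$-equilibrium is therefore an interior point with $|u|<1$ and $|F|\le\varepsilon$.

*Case 1: $y\le3$ and $|u|\ge r_0$.* Here $y+b=F_y\le\varepsilon\le1/2$. Hence $W\le0$ and $b=0$. Then $|F_u|=B|u|\ge r_0$, which is impossible for $\varepsilon<r_0$.

*Case 2: $y\le3$ and $|u|<r_0$.* With $\gamma=\gamma(t(u))$, we have $|\gamma|\le2r_0$ and
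$$F_u=(B+b)\gamma+\bigl((B+b)r+bg\bigr)\nu.$$
The $\tau$-component and (8) give $(B+b)|\gamma|\le2\varepsilon$. It follows that $r\le3\varepsilon$ and $|u|\le5\varepsilon$. For small $\varepsilon$, this forces $\beta(u)=1$, and also $b=0$ by (15). Then $F_y\le-3$, which is impossible.

*Case 3: $y>3$.* Since $F_y<1$, we have $W<1$ and hence $r<r_1$. If $b>0$, then (12) and (15) give $g\ge K$, so
$$\varepsilon\ge\langle F_u,\nu\rangle\ge b(K-1)-B.$$
Thus $b\le C/K$, whether or not $b$ vanishes. Since $z\perp\tau$,
$$\bigl|\langle F_u,\tau\rangle+iF_y-\Phi(t(u),y)\bigr|\le C(1/K+r_1).$$
Fix $K$ and $r_1$ so that the right side is at most $c_0/2$, and take $\varepsilon<c_0/2$. Then $|\Phi|<c_0$, and (10) yields (16).

**Step 8: The curve must be explored in order.** Draw the $v_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, (6) fails with probability at most $4M^2e^{-d/20000}=o(1)$. In that event, use any fixed admissible instance.

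Regard the algorithm's output as one more query. For large $d$ there are then at most $M/5$ queries. Run the algorithm against a simulated oracle that answers query $k$ using the formulas above, as if the curve consisted only of the arc $|t|\le4k+1$. It gives a fixed default answer if these formulas are undefined.

This answer depends only on the $v_j$ with $|j|\le4k+3$. By induction, the $k$-th simulated query $(u_k,y_k)$ is independent of every $v_j$ with $|j|>4k$. Another application of Hoeffding's inequality shows that, except with probability $M^2e^{-d/5000}=o(1)$,
$$\langle u_k,v_j\rangle<1/50\qquad\text{whenever }|u_k|\le1\text{ and }|j|>4k.$$

Assume this event and (6). By (9), each query satisfies either $r(u_k)>r_0$ or $|t(u_k)|\le4k+1/2$. In the first case, $F$ does not depend on the curve near the query. In the second, it is determined there by the simulated arc. Hence the simulated and true runs coincide.

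Since $4M/5+1/2<M-1$, the output violates (16). It is therefore not an $\varepsilon$-equilibrium. ∎
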